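\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Gph}{Gph}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\core}{core}

\title{\textbf{An Explicit Multiplier Process for Nonconvex Set-Valued Optimization}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Garc\'ia-Casta\~no and Melguizo-Padial proved that a nonconvex set-valued program has a closed convex process as a Lagrange multiplier when its value map is Lipschitzian at the origin, its ordering cone $Y_+$ has a bounded base, and the optimal value under consideration is nondegenerate. We give a short proof by exhibiting the multiplier
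\[
\Delta(z)=\{y : L\|z\|+2\,d(y,Y_+)\le f(y)\},
\]
where $L$ is the Lipschitz constant and $f$ is a strictly positive functional of small norm. Once $f$ has been chosen, the verification rests on the triangle inequality.

The boundedness of the base is never used. As an application, we determine exactly which ordering cones, other than linear subspaces, admit the required process under the remaining two hypotheses. All closed ones do.
\end{abstract}

\section{Introduction}\label{sec:intro}

A Lagrange multiplier of a convex program describes a hyperplane that supports the epigraph of the perturbation function. Without convexity there may be no such hyperplane, although a convex cone may still fit underneath the epigraph. Garc\'ia-Casta\~no and Melguizo-Padial \cite{GM} turned this picture into a multiplier theory for set-valued programs in normed spaces. Their multipliers are closed convex processes, that is, set-valued maps whose graphs are closed convex cones.

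Their main result, \cite[Theorem~4.9]{GM}, produces a multiplier from three hypotheses: a Lipschitz condition on the value map, a bounded base for the ordering cone, and a nondegeneracy condition. In this note we prove that theorem by writing the multiplier as a single inequality.

\subsection{Motivation and main contributions}

The graph of the multiplier has to be convex and have nonempty core, and yet, after a reflection, it has to avoid the translated graph of the value map. In \cite{GM} this is arranged in stages. The ordering cone is enlarged to a Henig dilating cone, which is shown to have a bounded base (Lemma~4.2 there). Nondegeneracy is transferred to the larger cone through a calculus of iterated conic neighborhoods (Lemma~4.3). A base of the larger cone is rescaled (Lemma~4.11) and used to generate a process, whose core is examined in the finest locally convex topology (Proposition~4.12). Lastly, a nonlinear separation theorem shows that the process is a multiplier (Theorems~3.7 and~3.5).

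We need none of these steps. Let $V$ be the value map, $y_0$ the optimal value, and $L$ and $\delta$ the Lipschitz and nondegeneracy constants. The triangle inequality gives
\[
\delta\|y\|\le L\|z\|+2\,d(y,Y_+)\qquad\text{whenever } y_0-y\in V(z).
\]
The right-hand side is continuous and sublinear in $(z,y)$. Hence the set on which it is at most $f(y)$ is a closed convex cone, for any continuous linear functional $f$. This cone has interior points if $f$ is positive somewhere on $Y_+$, and it contains no nonzero pair with $y_0-y\in V(z)$ if $\|f\|_*<\delta$. The multiplier property then follows because a convex cone is closed under addition.

The only outside result we use is the separation of a point from a closed convex set, which supplies $f$. The proof also gives more than \cite[Theorem~4.9]{GM}, since the base may be unbounded and is not needed at all when the cone is closed and pointed. One convention about the parameter set, which is tacit in \cite{GM} and cannot be omitted, is made explicit in Remark~\ref{rem:U}.

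\subsection{Structure of the paper}

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:framework} describes the program and the class $\Gamma_{y_0}$ of admissible processes, and shows that every member of this class is a multiplier (Theorem~\ref{thm:general}). Section~\ref{sec:existence} proves the existence theorem (Theorem~\ref{thm:main}) and specializes it to scalar programs. Section~\ref{sec:application}, which is not needed for that proof, treats more general ordering cones and gives an example in $\ell^2$.

\subsection{Relation to prior work}

The framework, Theorem~\ref{thm:general}, and Theorem~\ref{thm:main} as an existence statement for cones with a bounded base are due to \cite{GM}. We know of no other proof of the latter. What we add is the formula for the multiplier, the resulting proof, and the weaker hypothesis on the cone.

The ingredients have well-known antecedents. Our formula is modelled on the Bishop--Phelps cones $\{y:\alpha\|y\|\le f(y)\}$ \cite{BP}, which are used for nonlinear cone separation in \cite{Kas,GGMT}. We put the distance to $Y_+$ in place of the norm of $y$, so that the cone contains $Y_+$ however small $f$ is. The value $\Delta(0_Z)$ is a dilating cone in the sense of Henig \cite{Henig}; see also \cite{Durea} for separation by enlarged cones. For $\mathbb{R}^n_+$ with the maximum norm and $f(y)=2\rho\sum_j y_j$, it is the cone $\{y: y_i+\rho\sum_j y_j\ge0 \text{ for all } i\}$ associated with augmented Tchebycheff scalarization \cite{SC}. At $z=0_Z$, the estimate displayed above is the inequality that expresses the super efficiency of Borwein and Zhuang \cite{BZ}; compare Zaffaroni \cite{Zaf}. We claim no novelty for that special case.

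For scalar programs, the link between calmness and exact penalization is classical \cite{Clarke,Burke}, and recent treatments through norm cones appear in \cite{GM2,PKFY}. Vector-valued exact penalties are studied in \cite{HTY,Ye}. None of these results is used below.

\section{Preliminaries and Notation}\label{sec:prelim}

Throughout, $X$, $Y$ and $Z$ are real normed spaces, not necessarily complete. We write $B_Y$ and $S_Y$ for the closed unit ball and the unit sphere of $Y$, $\|\cdot\|_*$ for the norm of the dual $Y^*$, and $d(y,A):=\inf_{a\in A}\|y-a\|$. The closure of $A$ is $\cl(A)$. Its algebraic interior is $\core(A)$, which contains the topological interior.

The space $Y$ is ordered by a convex cone $Y_+$ with $\{0_Y\}\subsetneq Y_+\subsetneq Y$, which need not be closed. The function $d(\cdot,Y_+)$ is continuous, and it is sublinear because $Y_+$ is stable under sums and positive multiples. A point $y_0\in Y$ is \emph{nondominated} by $A\subset Y$ if $A\cap(y_0-Y_+)\subset y_0+Y_+$. If also $y_0\in A$, it is a \emph{minimal point} of $A$. For $0<\delta<1$, the \emph{$\delta$-conic neighborhood} of $Y_+$ is
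\[
(Y_+)_\delta:=\{ty : t\ge0,\ d(y,Y_+\cap S_Y)\le\delta\}.
\]

A \emph{base} of $Y_+$ is a convex set $B\subset Y_+$ with $0_Y\notin\cl(B)$ such that each nonzero element of $Y_+$ is, in exactly one way, a positive multiple of an element of $B$. Put
\[
Y_+^{\#}:=\{f\in Y^* : f(y)>0\text{ for all } y\in Y_+\setminus\{0_Y\}\}.
\]
If $B$ is a base, separating $0_Y$ from $\cl(B)$ gives $f\in Y^*$ with $\inf_B f>0$. Every positive multiple of $f$ lies in $Y_+^{\#}$, so this set has elements of arbitrarily small norm.

We denote by $P(Z,Y)$ the set of \emph{proper closed convex processes}, that is, maps $\Delta:Z\rightrightarrows Y$ with nonempty values whose graph $\Gph(\Delta):=\{(z,y):y\in\Delta(z)\}$ is a closed convex cone. Such a map satisfies
\begin{equation}\label{eq:add}
0_Y\in\Delta(0_Z),\qquad \Delta(z)+\Delta(0_Z)\subset\Delta(z)\quad\text{for all } z\in Z.
\end{equation}
For $A\subset Z$ we write $\Delta(A):=\bigcup_{z\in A}\Delta(z)$.

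\section{The Optimization Problem and Its Multiplier Processes}\label{sec:framework}

This section recalls the setting of \cite{GM} and reduces the multiplier property to three conditions on the process. Let $\Omega\subset X$, let $F:\Omega\rightrightarrows Y$ and $G:\Omega\rightrightarrows Z$, and let $U\subset Z$ contain $0_Z$. For $z\in U$, the program
\[
\text{Minimize } F(x)\quad\text{subject to } x\in\Omega,\ z\in G(x) \tag{$P(z)$}
\]
has the set of values
\[
V(z):=\bigcup\{F(x): x\in\Omega,\ z\in G(x)\}.
\]
This defines the \emph{value map} $V:U\rightrightarrows Y$. In \cite{GM} the set $U$ is open and $V$ has nonempty values, but we need neither restriction. For $\Delta\in P(Z,Y)$, the penalized program
\[
\text{Minimize } F(x)+\Delta(G(x)\cap U)\quad\text{subject to } x\in\Omega \tag{$P[\Delta]$}
\]
has the set of values $\bigcup_{z\in U}(V(z)+\Delta(z))$. Nondominated and minimal points of a program are those of its set of values. Given a nondominated point $y_0$ of $(P(0_Z))$, we call $\Delta$ a \emph{Lagrange multiplier} at $y_0$ if $y_0$ is also a nondominated point of $(P[\Delta])$.

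\begin{remark}\label{rem:U}
In \cite{GM} the penalty is written $\Delta(G(x))$, and the proof of Theorem~3.5 there evaluates $V$ at an arbitrary $z\in G(x)$. It is thus understood that $G(\Omega)\subset U$, as happens when $U=Z$. In that case the penalized program of \cite{GM} is exactly $(P[\Delta])$.

Some such convention is necessary. Take $\Omega=X=Y=Z=\mathbb{R}$, $Y_+=\mathbb{R}_+$, $U=(-1,1)$, $F(x)=\{-x^2\}$, $G(x)=\{x\}$ and $y_0=0$. The hypotheses of Theorem~\ref{thm:main} below hold, with a bounded base. However, for any $\Delta\in P(\mathbb{R},\mathbb{R})$, $a\in\Delta(1)$ and $x>|a|$, the set $F(x)+\Delta(G(x))$ contains the negative number $ax-x^2$.
\end{remark}

\begin{definition}[{\cite[Assumption~1 and Definition~3.4]{GM}}]
For $y_0\in Y$, the class $\Gamma_{y_0}$ consists of those $\Delta\in P(Z,Y)$ for which
\begin{itemize}
\item[(A1)] $\core(\Gph(\Delta))\ne\varnothing$;
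\item[(A2)] $Y_+\subset\Delta(0_Z)$ and $(-Y_+)\cap\Delta(0_Z)\subset Y_+$;
\item[(A3)] if $z\in U$, $y\in\Delta(z)$ and $y_0-y\in V(z)$, then $z=0_Z$ and $y=0_Y$.
\end{itemize}
\end{definition}

Condition (A3) spells out the inclusion $\Gph(-\Delta)\cap[\Gph(V)-(0_Z,y_0)]\subset\{0_{Z\times Y}\}$. The following result is \cite[Theorem~3.5]{GM}, which we prove without any separation argument.

\begin{theorem}\label{thm:general}
If $\Delta\in\Gamma_{y_0}$, then $y_0$ is a nondominated point of $(P[\Delta])$. If, moreover, $y_0\in F(x_0)$ and $0_Z\in G(x_0)$ for some $x_0\in\Omega$, then $y_0$ is a minimal point of $(P[\Delta])$, attained at $x_0$, and $\Delta(G(x_0)\cap U)\cap(-Y_+)\subset Y_+$.
\end{theorem}

\begin{proof}
Suppose that $v+u=y_0-c$, where $z\in U$, $v\in V(z)$, $u\in\Delta(z)$ and $c\in Y_+$. By (A2) and \eqref{eq:add}, $y_0-v=u+c\in\Delta(z)$, so (A3) gives $z=0_Z$ and $v=y_0$. Then $u=-c\in(-Y_+)\cap\Delta(0_Z)\subset Y_+$, and hence $v+u\in y_0+Y_+$. Thus $y_0$ is nondominated.

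For $x_0$ as stated and $u\in\Delta(G(x_0)\cap U)$, the point $y_0+u$ is a value of $(P[\Delta])$ at $x_0$. The choice $u=0_Y$ shows that $y_0$ is attained. If $u\in-Y_+$, nondominance gives $u\in Y_+$.
\end{proof}

\section{Existence of Multipliers under Lipschitz and Nondegeneracy Conditions}\label{sec:existence}

It remains to exhibit a member of $\Gamma_{y_0}$. The next statement contains \cite[Theorem~4.9]{GM}, in which the base in (b) is required to be bounded.

\begin{theorem}\label{thm:main}
Let $y_0$ be a nondominated point of $(P(0_Z))$, and suppose that:
\begin{itemize}
\item[(a)] $V$ is Lipschitzian at $0_Z$, that is, for some $L>0$,
\[
V(z)\subset V(0_Z)+L\|z\|B_Y\quad\text{for all } z\in U;
\]
\item[(b)] $Y_+$ has a base;
\item[(c)] $V(0_Z)\cap[y_0-(Y_+)_\delta]\subset\{y_0\}$ for some $0<\delta<1$.
\end{itemize}
Then $\Gamma_{y_0}\neq\varnothing$. Specifically, for any $f\in Y_+^{\#}$ with $\|f\|_*<\delta$, the map
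\begin{equation}\label{eq:Delta}
\Delta(z):=\{y\in Y : L\|z\|+2\,d(y,Y_+)\le f(y)\},\qquad z\in Z,
\end{equation}
belongs to $\Gamma_{y_0}$ and is a Lagrange multiplier at $y_0$.

If, moreover, $y_0\in F(x_0)$ and $0_Z\in G(x_0)$ for some $x_0\in\Omega$, then $y_0$ is a minimal point of $(P[\Delta])$, attained at $x_0$, and
\begin{equation}\label{eq:compl}
\Delta(G(x_0))\cap(-Y_+)=\{0_Y\}.
\end{equation}
\end{theorem}

Hypotheses (a) and (c) enter the proof only through the following estimate.

\begin{lemma}\label{lem:estimate}
Assume \textup{(a)} and \textup{(c)}. If $z\in U$ and $y_0-y\in V(z)$, then
\[
\delta\|y\|\le L\|z\|+2\,d(y,Y_+).
\]
\end{lemma}

\begin{proof}
By (a), there is $w\in Y$ with $y_0-w\in V(0_Z)$ and $\|w-y\|\le L\|z\|$. Let $c\in Y_+$. If $\|w-c\|<\delta\|c\|$, then $c\ne0_Y$, $w\neq0_Y$, and division by $\|c\|$ shows that $w\in(Y_+)_\delta$. This contradicts (c). Therefore $\delta\|c\|\le\|w-c\|$, and
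\[
\delta\|y\|\le\delta\|c\|+\|y-c\|\le\|w-c\|+\|y-c\|\le L\|z\|+2\|y-c\|.
\]
Take the infimum over $c\in Y_+$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By (b), a functional $f$ as in the statement exists (Section~\ref{sec:prelim}). The function
\[
p(z,y):=L\|z\|+2\,d(y,Y_+)-f(y)
\]
is continuous and sublinear, so $\Gph(\Delta)=\{p\le0\}$ is a closed convex cone. Fix $e\in Y_+$ with $f(e)>0$. For $t\ge0$ we have $p(z,te)=L\|z\|-tf(e)$. Thus $te\in\Delta(z)$ for large $t$, and $\Delta\in P(Z,Y)$. Also $p(0_Z,e)<0$, so $(0_Z,e)$ is interior to the graph, which gives (A1).

If $y\in Y_+$, then $p(0_Z,y)=-f(y)\le0$. If $y\in(-Y_+)\setminus\{0_Y\}$, then $p(z,y)\ge-f(y)>0$ for every $z$. Hence
\begin{equation}\label{eq:order}
Y_+\subset\Delta(0_Z),\qquad \Delta(Z)\cap(-Y_+)=\{0_Y\},
\end{equation}
which gives (A2).

Finally, let $z\in U$, $y\in\Delta(z)$ and $y_0-y\in V(z)$. By Lemma~\ref{lem:estimate} and \eqref{eq:Delta},
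\[
\delta\|y\|\le L\|z\|+2\,d(y,Y_+)\le f(y)\le\|f\|_*\|y\|.
\]
Since $\|f\|_*<\delta$, this forces $y=0_Y$, and then $z=0_Z$ because $L>0$. This is (A3).

So $\Delta\in\Gamma_{y_0}$. Theorem~\ref{thm:general} yields the assertions about $(P[\Delta])$, and \eqref{eq:order} yields \eqref{eq:compl}.
\end{proof}

\begin{remark}\label{rem:bounded}
The process built in \cite[Proposition~4.12]{GM} has two further properties: its norm $\|\Delta\|:=\sup_{\|z\|\le1}d(0_Y,\Delta(z))$ is finite, and its graph has a bounded base and is therefore pointed. Neither is lost. The proof above gives $\|\Delta\|\le L\|e\|/f(e)$. If $Y_+$ has a bounded base $B$, choose $f$ with $\inf_Bf>0$, and put $M:=\sup_{b\in B}\|b\|/\inf_B f$. For $c\in Y_+$ and $y\in Y$ we have $\|c\|\le Mf(c)$, and so $\|y\|\le Mf(y)+(1+M)\|y-c\|$. On $\Gph(\Delta)$ it follows that
\[
\|y\|\le\tfrac12(1+3M)f(y),\qquad \|z\|\le f(y)/L.
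\]
Hence $\{(z,y)\in\Gph(\Delta):f(y)=1\}$ is a bounded base of the graph.
\end{remark}

On the real line, \eqref{eq:Delta} reduces to the classical norm penalty, with the same range of parameters as in \cite[Theorem~4.17]{GM}.

\begin{corollary}\label{cor:scalar}
Let $Y=\mathbb{R}$, $Y_+=\mathbb{R}_+$ and $G(\Omega)\subset U$. Suppose that $r_0:=\inf V(0_Z)$ is finite and that hypothesis \textup{(a)} of Theorem~\ref{thm:main} holds. Then, for every $\mu>L$,
\[
r_0=\inf\{r+\mu\|z\| : x\in\Omega,\ r\in F(x),\ z\in G(x)\}.
\]
\end{corollary}

\begin{proof}
Choose $\delta\in(L/\mu,1)$. Since $(\mathbb{R}_+)_\delta=\mathbb{R}_+$, hypothesis (c) holds at $r_0$. With $f(y):=(L/\mu)y$, formula \eqref{eq:Delta} reads $\Delta(z)=[\mu\|z\|,+\infty)$. By Theorem~\ref{thm:main}, $r_0$ is a lower bound of the displayed set. That set contains $V(0_Z)$, so $r_0$ is its infimum.
\end{proof}

\section{An Application to Ordering Cones without a Bounded Base}\label{sec:application}

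The same formula shows how far hypothesis (b) can be relaxed.

\begin{theorem}\label{thm:cones}
Assume hypotheses \textup{(a)} and \textup{(c)} of Theorem~\ref{thm:main}, and suppose that $Y_+$ is not a linear subspace. Then $\Gamma_{y_0}\ne\varnothing$ if and only if
\begin{equation}\label{eq:cone}
(-Y_+)\cap\cl(Y_+)\subset Y_+.
\end{equation}
In particular, a Lagrange multiplier at $y_0$ exists if $Y_+$ is closed.
\end{theorem}

\begin{proof}
If $\Delta\in\Gamma_{y_0}$, then the closed set $\Delta(0_Z)$ contains $\cl(Y_+)$, and (A2) implies \eqref{eq:cone}.

Conversely, assume \eqref{eq:cone} and pick $e\in Y_+$ with $-e\notin Y_+$. Then $-e\notin\cl(Y_+)$. Separating this point from the closed convex cone $\cl(Y_+)$ and rescaling, we obtain $f\in Y^*$ with $f\ge0$ on $Y_+$, $f(e)>0$ and $\|f\|_*<\delta$. Define $\Delta$ by \eqref{eq:Delta}. In the proof of Theorem~\ref{thm:main}, only these three properties of $f$ were used to obtain $\Delta\in P(Z,Y)$, (A1), (A3) and $Y_+\subset\Delta(0_Z)$. For the rest of (A2), let $y\in(-Y_+)\cap\Delta(0_Z)$. Then $2\,d(y,Y_+)\le f(y)\le0$, so $y\in\cl(Y_+)$, and \eqref{eq:cone} gives $y\in Y_+$. The last assertion follows from Theorem~\ref{thm:general}.
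\end{proof}

We close with a nonconvex program to which \cite[Theorem~4.9]{GM} does not apply.

\begin{example}
Let $Y=Z=U=\ell^2$, and let $Y_+$ be the cone of nonnegative sequences. This cone has no bounded base: the inequality $\|c\|\le Mf(c)$ of Remark~\ref{rem:bounded} fails along the coordinate vectors, which tend weakly to zero. On $\Omega=X=\ell^2\times\ell^2$, define
\[
F(u,z):=\{(u_i^2-|z_i|)_{i\ge1}\},\qquad G(u,z):=\{z\},
\]
and take $y_0=0_Y$. Hypothesis (a) holds with $L=1$. Every point of $-Y_+$ is at distance at least $1$ from $Y_+\cap S_Y$, and $V(0_Z)\subset Y_+$, so (c) holds for every $\delta\in(0,1)$. The functional $f(y):=\sum_{i\ge1}2^{-i}y_i$ lies in $Y_+^{\#}$ and has norm $1/\sqrt3$, and $\{y\in Y_+:f(y)=1\}$ is a base of $Y_+$. Writing $y^-:=(\max\{-y_i,0\})_{i\ge1}$, we conclude from Theorem~\ref{thm:main} that
\[
\Delta(z)=\Bigl\{y\in\ell^2 : \|z\|+2\|y^-\|\le\sum_{i\ge1}2^{-i}y_i\Bigr\}
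\]
belongs to $\Gamma_{0_Y}$ and that $0_Y$ is a minimal point of $(P[\Delta])$.
\end{example}

\begin{thebibliography}{99}

\bibitem{BP}
E.~Bishop and R.~R.~Phelps, The support functionals of a convex set, in \emph{Convexity}, Proc. Sympos. Pure Math. 7, Amer. Math. Soc., 1963, 27--35.

\bibitem{BZ}
J.~M.~Borwein and D.~Zhuang, Super efficiency in vector optimization, \emph{Trans. Amer. Math. Soc.} 338 (1993), 105--122.

\bibitem{Burke}
J.~V.~Burke, Calmness and exact penalization, \emph{SIAM J. Control Optim.} 29 (1991), 493--497.

\bibitem{Clarke}
F.~H.~Clarke, A new approach to Lagrange multipliers, \emph{Math. Oper. Res.} 1 (1976), 165--174.

\bibitem{Durea}
M.~Durea, Some cone separation results and applications, \emph{Rev. Anal. Num\'er. Th\'eor. Approx.} 37 (2008), 37--46.

\bibitem{GGMT}
F.~Garc\'ia-Casta\~no, C.~G\"unther, M.~\'A.~Melguizo-Padial and C.~Tammer, Symmetric and non-symmetric cone separation via Bishop--Phelps cones in normed spaces, arXiv:2503.10184 (2025).

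\bibitem{GM}
F.~Garc\'ia-Casta\~no and M.~\'A.~Melguizo-Padial, Process-based Lagrange multipliers for nonconvex set-valued optimization, arXiv:2602.06186 (2026).

\bibitem{GM2}
F.~Garc\'ia-Casta\~no and M.~\'A.~Melguizo-Padial, Norm-cone conjugation for nonconvex optimization: scalar duality and exact distance penalization, arXiv:2607.13495 (2026).

\bibitem{Henig}
M.~I.~Henig, Proper efficiency with respect to cones, \emph{J. Optim. Theory Appl.} 36 (1982), 387--407.

\bibitem{HTY}
X.~X.~Huang, K.~L.~Teo and X.~Q.~Yang, Calmness and exact penalization in vector optimization with cone constraints, \emph{Comput. Optim. Appl.} 35 (2006), 47--67.

\bibitem{Kas}
R.~Kasimbeyli, A nonlinear cone separation theorem and scalarization in nonconvex vector optimization, \emph{SIAM J. Optim.} 20 (2010), 1591--1619.

\bibitem{PKFY}
J.-W.~Peng, R.~Kasimbeyli, F.~Flores-Baz\'an and J.-C.~Yao, Strong duality in nonconvex constrained programming via image space analysis and nonlinear cone separation, arXiv:2612.34844 (2026).

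\bibitem{SC}
R.~E.~Steuer and E.-U.~Choo, An interactive weighted Tchebycheff procedure for multiple objective programming, \emph{Math. Programming} 26 (1983), 326--344.

\bibitem{Ye}
J.~J.~Ye, The exact penalty principle, \emph{Nonlinear Anal.} 75 (2012), 1642--1654.

\bibitem{Zaf}
A.~Zaffaroni, Degrees of efficiency and degrees of minimality, \emph{SIAM J. Control Optim.} 42 (2003), 1071--1086.

\end{thebibliography}

\end{document}
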